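# How Much Cognition Does the Symmetric Gaussian Interference Channel Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the symmetric $K$-user Gaussian interference channel, with one direct gain, one cross gain and $\mathsf{INR}=\mathsf{SNR}^\alpha$, $0<\alpha\ne1$, when each message is known to an arbitrary set of transmitters that includes its own. The fractional domination number of this message knowledge structure determines the sum generalized degrees of freedom (gDoF) to within $\alpha(\sqrt{8K}+1)$, so the error per user vanishes in large networks. The formula is exact for $\alpha\le1/2$ and every structure other than full cooperation. It is also exact for every $\alpha\ne1$ on a class that contains primary, cumulative and cognitive-only message sharing. We deduce the exact tradeoff between the sum-gDoF and the number of message-sharing links. For $K\ge3$, the $K-1$ links of one global cognitive user are the fewest that match cumulative message sharing, and further links gain nothing until all $K(K-1)$ are present. The converse uses entropic sumset inequalities and holds for arbitrary codes.

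## I. Introduction

In an overlay cognitive network, some transmitters know the messages of other users before transmission begins. They can use this knowledge to relay those messages or to cancel the interference they cause. Every shared message must be overheard or sent over a backhaul, so it matters which messages are worth sharing.

### A. Motivation

Maamari, Tuninetti and Devroye [1] compare several message knowledge structures on symmetric channels. In the regimes they treat, one transmitter that knows every message performs about as well as a cumulative hierarchy of cognitive transmitters. They also ask for the least cognition that attains a prescribed number of degrees of freedom [1, Sec. III-D].

This paper determines how far their reduction in message knowledge can be taken on the fully symmetric channel. A lower bound on the required cognition must cover all $2^{K(K-1)}$ structures, so we treat an arbitrary one.

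### B. Contributions

All results concern the sum-gDoF of the channel with a common direct gain, a common cross gain and $0<\alpha\neq1$.

1. For every structure we give an achievable sum-gDoF that depends only on its fractional domination number. No code exceeds it by more than $\alpha(\sqrt{8K}+1)$.
2. This value is exact when $\alpha\le1/2$, except under full cooperation. It is exact for all $\alpha\ne 1$ when every message is known to some transmitter whose own message is unshared.
3. We find the best sum-gDoF for every $K$ and every budget of message-sharing links.
4. If each transmitter may know at most $M\ge2$ messages, the best gDoF per user tends to $\max\{1,\alpha\}-\alpha/M$ as $K\to\infty$.

### C. Paper Organization

Section II defines the model and Section III reviews earlier work. Sections IV and V prove the outer and inner bounds. Section VI combines them, and Section VII concludes. A counting lemma is proved in the Appendix.

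## II. Channel Model

### A. Notation

We write $[1:K]=\{1,\dots,K\}$ and $y^+=\max\{y,0\}$. For a vector $x$ and an index set $T$, let $x(T)=\sum_{j\in T}x_j$. The messages indexed by a set $A$ are $W_A$, and all messages other than $W_i$ are $W_{-i}$. Entropy is $H(\cdot)$ and differential entropy is $h(\cdot)$. Throughout, $K\ge2$.

### B. Message Knowledge Structures

Receiver $i$ wants $W_i$. The messages are independent and uniform. A *structure* is a family $(T_1,\dots,T_K)$, where $T_i\ni i$ is the set of transmitters that know $W_i$. The length-$N$ codeword $X_j$ is a function of $(W_i:j\in T_i)$. Put $T_A=\bigcup_{i\in A}T_i$.

The structure has $\sum_i(|T_i|-1)$ *links*. Message $i$ is *unshared* if $T_i=\{i\}$. *Full cooperation* means $T_i=[1:K]$ for every $i$. The structures in [1], [3] are:

- cumulative message sharing (CMS), with $T_i=[i:K]$;
- cognitive-only message sharing (CoMS), with $T_i=\{i,K\}$;
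- primary message sharing (PMS), with $T_1=[1:K]$ and all other messages unshared.

The *fractional domination number* of a structure is

$$
\gamma=\min\Big\{\sum_{j=1}^Kx_j:\ x\ge0,\ \ x(T_i)\ge1\text{ for all }i\Big\}.\tag{1}
$$

We have $1\le\gamma\le K$, and $\gamma=1$ exactly when some transmitter knows every message.

### C. The Gaussian Channel

The outputs are

$$
Y_j=h_{\rm d}X_j+h_{\rm x}\sum_{k\ne j}X_k+Z_j=gX_j+h_{\rm x}\sum_{k=1}^KX_k+Z_j,\qquad g=h_{\rm d}-h_{\rm x}.
$$

The inputs are complex with average power at most one, and the noises are standard circularly symmetric Gaussian. With $P=\mathsf{SNR}$, the gains satisfy

$$
|h_{\rm d}|^2=P,\qquad |h_{\rm x}|^2=P^\alpha,\qquad 0<\alpha\ne1 .
$$

The two phases are arbitrary and may vary with $P$. All cross links have the *same* complex gain. This is the model of [2], from which the CMS gDoF formula in [1] is taken. Our results do not cover independent phases on different cross links.

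### D. Performance Metric

Let $C_\Sigma$ be the sum-capacity under vanishing average error probability. Let $\underline d$ and $\overline d$ be the lower and upper limits of $C_\Sigma/\log P$ as $P\to\infty$. We write $d$ when they agree. Define

$$
n=\max\{1,\alpha\},\qquad \delta=n-\alpha,\qquad c=\min\{(2\alpha-1)^+,\ \alpha/2,\ 1\},
$$

$$
\Psi(y)=\alpha y-(2y-K)^+c.\tag{2}
$$

Since $c\le\alpha/2$, the function $\Psi$ is nondecreasing. It will measure the loss relative to full cooperation, for which zero forcing gives $d=Kn$.

## III. Past Work

### A. Symmetric Channels

Etkin, Tse and Wang [4] showed that the two-user channel without cognition has sum-gDoF $2(\delta+c)$, the "W curve." We use their converse. Jafar and Vishwanath [5] obtained the same value per user for the real $K$-user channel, using digit expansions along a particular sequence of SNRs. Ordentlich, Erez and Nazer [6] gave constant-gap results outside an outage set of gains.

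For CMS, Maamari, Tuninetti and Devroye [2] proved $d=Kn-\alpha$. In the linear deterministic model they attain it by letting one global cognitive user neutralize the sum of the inputs. Gaussian versions of this reduction, under conditions on the gains, appear in [1]. To our knowledge, the gDoF of this channel had not been characterized for general structures.

### B. General Message Knowledge

Lapidoth, Shamai and Wigger [7] bound the pre-log for arbitrary structures on a fixed full-rank channel matrix, and characterize when it equals $K$ or $K-1$. Cooperation on generic channels is studied in [8]. Backhaul tradeoffs are known for locally connected networks [9] and for rate-limited cooperation [10]. Our bound (7) is a signal-reconstruction bound in the spirit of [2], [7], [8]. Theorem 2 strengthens it.

### C. Borrowed Tools

Lemma 1 consists of standard entropic sumset arguments [11], [12]. Such inequalities were applied to non-cognitive interference channels in [13]. The genie in the proof of Theorem 3(b) is that of [4], and digit modulation follows [5]. Realizing a fractional dominating set by subspaces in general position is an idea of Naor and Roth [14] from distributed storage.

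## IV. Novel Outer Bounds

Fix a structure. Take a sequence $P\to\infty$ along which $C_\Sigma/\log P\to\overline d$. For each $P$, take a code with sum-rate at least $C_\Sigma-1$ and with $H(W_j|Y_j)\le N$ for all $j$, as Fano's inequality permits. In this section signals are length-$N$ vectors, and each newly introduced noise is standard Gaussian and independent of everything else.

For an information quantity $F$, write

$$
\langle F\rangle=\lim\frac{F}{N\log P}.
$$

Only finitely many such quantities occur and each is $O(N\log P)$, so we may pass to a subsequence on which all these limits exist. Pure noise has $\langle h(Z)\rangle=0$. For $V$ independent of $Z$, scaling and data processing give

$$
\begin{aligned}
h(\lambda V+Z)&\le h(V+Z)+N(\log|\lambda|^2)^+,\\
0\le h(V+\sqrt t\,Z)-h(V+Z)&\le N\log t\qquad(t\ge1).
\end{aligned}\tag{3}
$$

Define the *loss* of user $j$ as $\ell_j=n-\langle NR_j\rangle$, so that $\overline d=Kn-\sum_j\ell_j$. Since $\langle h(Y_j)\rangle\le n$,

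$$
0\le\langle h(Y_j|W_j)\rangle\le\ell_j.\tag{4}
$$

Introduce the virtual output $Y_0=h_{\rm x}\sum_kX_k+Z_0$ and the set function

$$
f(A)=\langle h(Y_0|W_{A^c})\rangle .
$$

It measures the interference from $W_A$ that is left uncancelled. It is nondecreasing, with $f(\emptyset)=0$ and $f\le\alpha$. We abbreviate $f(\{i\})$ to $f(i)$. If $k\notin T_i$, then $W_{-i}$ determines $X_k$, so $h(Y_k|W_{-i})=h(Y_0|W_{-i})$. Hence (4) gives

$$
\ell_k\ge f(i)\qquad(k\notin T_i).\tag{5}
$$

**Lemma 1.** *Let $(U,V)$, $J$ and $J'$ be independent. Suppose $U,V$ take finitely many values, and each of $J,J'$ is a finitely valued vector plus independent Gaussian noise. The vectors $U$ and $V$ may be dependent. With $\beta=h(J)+h(J')-h(J+J')$,*

$$
h(U+V+J)\le h(U+J)+h(V+J')-\beta,
$$

$$
h(J'-U)-h(J')\le h(U+J)-\beta .
$$

*Proof.* For the first inequality,

$$
\begin{aligned}
h(U+V+J)&\le h(J+J')+I(U,V;\,U+V+J+J')\\
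&\le h(J+J')+I(U,V;\,U+J,\,V+J')\\
&\le h(J+J')+h(U+J)-h(J)+h(V+J')-h(J').
\end{aligned}
$$

The second follows from

$$
h(J+J')+h(U+J)\ge h(J+J',\,U+J)=h(J'-U,\,U+J)\ge h(J'-U)+h(J).\qquad\blacksquare
$$

The next theorem says that loss caused by outside interference cannot also serve to cancel a message.

**Theorem 2.** *Let $A,B\subseteq[1:K]$ and let $i$ be such that $T_i$, $T_A$ and $T_B$ are pairwise disjoint. Then*

$$
\ell(T_i)\ge\alpha-f(i)+(|T_i|-1)\big(f(A)+f(B)-f(A\cup B)\big).\tag{6}
$$

*Proof.* Let $\Omega$ collect the messages outside $\{i\}\cup A\cup B$. Given $\Omega$, the inputs indexed by $T_i$, $T_A$ and $T_B$ are functions of $W_i$, $W_A$ and $W_B$ respectively. These three groups are therefore conditionally independent, and all other inputs are fixed. Put

$$
S=\sum_{k\in T_i}X_k,\qquad V_j=gX_j+h_{\rm x}S\quad(j\in T_i),
$$

$$
J=h_{\rm x}\sum_{k\in T_A}X_k+Z',\qquad J'=h_{\rm x}\sum_{k\in T_B}X_k+Z'' .
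$$

Let $\beta=h(J|\Omega)+h(J'|\Omega)-h(J+J'|\Omega)$. Conditional independence and (3) give

$$
\langle\beta\rangle=f(A)+f(B)-f(A\cup B).
$$

Consider $j\in T_i\setminus\{i\}$. Since $A\cup B\subseteq T_A\cup T_B$, the message $W_j$ is part of $\Omega$. Given $\Omega$, the output $Y_j$ is distributed as $V_j+J$ plus an independent term, and also as $V_j+J'$ plus an independent term. Thus both $h(V_j+J|\Omega)$ and $h(V_j+J'|\Omega)$ are at most $h(Y_j|W_j)$.

Let $U=\sum_{j\in T_i\setminus\{i\}}V_j$. For each value of $\Omega$, apply the first inequality of Lemma 1 to add the summands of $U$ one at a time, and then apply the second. Averaging over $\Omega$ yields

$$
h(J'-U|\Omega)-h(J'|\Omega)\le\sum_{j\in T_i\setminus\{i\}}\big(h(Y_j|W_j)-\beta\big).
$$

When $T_i=\{i\}$, both sides are zero.

Now $V_i+U=(g+|T_i|h_{\rm x})S$. Give receiver $i$ the messages $\Omega,W_A$ and the signal $G=V_i+U+Z'''$. Then

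$$
\begin{aligned}
NR_i-N&\le I(W_i;\,G,\,V_i+J'\,|\,\Omega)\\
&\le I(W_i;G|\Omega)+h(J'-U-Z'''|\Omega)-h(J'|\Omega).
\end{aligned}
$$

We have $|g+|T_i|h_{\rm x}|^2/|h_{\rm x}|^2=O(P^\delta)$, so (3) gives $\langle I(W_i;G|\Omega)\rangle\le f(i)+\delta$. By (3), the extra noise $Z'''$ does not affect the limit of the second term. Using (4),

$$
n-\ell_i\le f(i)+\delta+\sum_{j\in T_i\setminus\{i\}}(\ell_j-\langle\beta\rangle),
$$

which is (6). $\blacksquare$

Taking $A=B=\emptyset$ and using (5) gives

$$
\ell(T_i)+\ell_k\ge\alpha\qquad(k\notin T_i).\tag{7}
$$

We also need a bound for two distinct unshared messages $i,i'$. Reveal all other messages to all terminals. What remains is a two-user interference channel without cognition, with the revealed messages acting as a time-sharing variable. The converse of [4] gives

$$
\ell_i+\ell_{i'}\ge2n-2(\delta+c)=2(\alpha-c).\tag{8}
$$

**Theorem 3.** *The total loss satisfies the following bounds.*

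*(a) For every structure, $\sum_j\ell_j\ge\Psi(\gamma)-\alpha(\sqrt{8K}+1)$.*

*(b) If $\alpha\le1/2$ and the structure is not full cooperation, then $\sum_j\ell_j\ge\alpha\gamma=\Psi(\gamma)$.*

*(c) If at least $\nu$ messages are unshared, then $\sum_j\ell_j\ge\Psi(\nu)$.*

*Proof of (a).* We choose $A$ and $B$ so that (6) turns the losses into a feasible point of (1), after a small correction.

Let $\theta=\sqrt{2/K}$, and choose $A$ to maximize $f(A)-\theta\alpha|T_A|$. Comparison with $\emptyset$ and with $A\cup\{i\}$ gives

$$
|T_A|\le1/\theta,\qquad f(A\cup\{i\})-f(A)\le\theta\alpha|T_i|\quad\text{for all }i .
$$

Let $\mathcal P=\{i:T_i\cap T_A=\emptyset,\ |T_i|\le1/\theta\}$. Among the empty set and the singletons in $\mathcal P$, choose $B$ to maximize

$$
b=f(A)+f(B)-f(A\cup B).
$$

Then $0\le b\le f(B)\le\alpha$, and

$$
f(i)\le b+\theta\alpha|T_i|\qquad(i\in\mathcal P).\tag{9}
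$$

By (8), at most one unshared message $i$ has $\ell_i<\alpha-c$. Let $E$ consist of $T_A\cup T_B$ and this index, if it exists. Then $|E|\le2/\theta+1$. Define

$$
z_j=\ell_j+\theta\alpha+\alpha\,\mathbf 1\{j\in E\}.
$$

By (5), $\ell_j\ge b$ for $j\notin E$. Hence $z_j\ge b$ for every $j$. We claim that

$$
\sum_{j\in T_i}(z_j-b)\ge\alpha-2b\qquad\text{for every }i.\tag{10}
$$

There are three cases.

- If $T_i$ meets $E$, one summand is at least $\alpha-b$ and the others are nonnegative.
- If $T_i$ avoids $E$ and $|T_i|>1/\theta$, each summand is at least $\theta\alpha$.
- Otherwise $i\in\mathcal P$ and $T_i,T_A,T_B$ are pairwise disjoint, so (6) and (9) give (10).

Next, (10) remains true with $b'=\min\{b,c\}$ in place of $b$. If $|T_i|\ge2$, the left side grows by at least $2(b-b')$, which is the growth of the right side. If $T_i=\{i\}$, then $z_i\ge\alpha-b$ by (10) and $z_i\ge\alpha-c$ by the choice of $E$, so $z_i\ge\alpha-b'$.

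The vector $(z_j-b')_j$ is nonnegative, and its sum over every $T_i$ is at least $\alpha-2b'\ge0$. By (1),

$$
\sum_jz_j\ge Kb'+\gamma(\alpha-2b')=\alpha\gamma-(2\gamma-K)b'\ge\Psi(\gamma).
$$

Finally, $\sum_j(z_j-\ell_j)\le\alpha(K\theta+2/\theta+1)=\alpha(\sqrt{8K}+1)$.

*Proof of (b).* Let $G_j=h_{\rm x}X_j+Z_j'$, and put

$$
a_j=\alpha-\langle I(W_j;G_j)\rangle,\qquad e_j=\max\{f(i):j\notin T_i\},
$$

with an empty maximum equal to zero. Since $\langle h(G_j)\rangle\le\alpha$, we have $0\le\langle h(G_j|W_j)\rangle\le a_j$. Giving $G_j$ to receiver $j$,

$$
NR_j-N\le I(W_j;G_j)+h(Y_j|G_j)-h(Y_j|G_j,W_j).
$$

The signal $Y_j-(h_{\rm d}/h_{\rm x})G_j$ has power $O(P^\alpha+P^{1-\alpha})$. Since $\alpha\le1/2$, it follows that $\langle h(Y_j|G_j)\rangle\le1-\alpha$. If $j\notin T_i$, further conditioning on $W_{-i}$ gives $h(Y_j|G_j,W_j)\ge h(Y_0|W_{-i})$. In all cases this entropy is at least $h(Z_j)$. Therefore

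$$
\ell_j\ge a_j+e_j.\tag{11}
$$

Given $W_{-i}$, the signal $Y_0-\sum_{j\in T_i\setminus\{i\}}G_j$ equals $h_{\rm x}X_i$ plus a constant and Gaussian noise of variance $|T_i|$. Its constituent signals are independent given all the messages. By (3) and data processing,

$$
\alpha-a_i\le\langle I(W_i;G_i|W_{-i})\rangle\le f(i)+\sum_{j\in T_i\setminus\{i\}}\langle I(W_i;G_j|W_{-i})\rangle .
$$

The $j$th summand is at most $\langle h(G_j|W_j)\rangle\le a_j$, so

$$
a(T_i)+f(i)\ge\alpha.\tag{12}
$$

Let $k$ minimize $e_k$. Obtain $e'$ from $e$ by exchanging entry $k$ with a largest entry. Suppose $T_i\ne[1:K]$.

- If $k\notin T_i$, then $f(i)\le e_k\le e'_i$.
- If $k\in T_i$, then $f(i)\le\max_je_j=e'_k$.

In both cases (12) gives $(a+e')(T_i)\ge\alpha$. At least one such $i$ exists, so the inequality also holds when $T_i=[1:K]$. By (1) and (11), $\sum_j\ell_j\ge\sum_j(a_j+e'_j)\ge\alpha\gamma$. Here $c=0$, so $\alpha\gamma=\Psi(\gamma)$.

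*Proof of (c).* Fix a set $I$ of $\nu$ unshared messages. By (7), $\ell_i+\ell_k\ge\alpha$ for $i\in I$ and $k\notin I$. If $2\nu\le K$, pair the members of $I$ with distinct users outside $I$ to get $\sum_j\ell_j\ge\nu\alpha$.

If $2\nu>K$, then $\nu\ge2$, and (8) shows that the mean loss $\bar\ell$ over $I$ is at least $\alpha-c$. Every user outside $I$ loses at least $\alpha-\bar\ell$. Hence

$$
\sum_j\ell_j\ge(K-\nu)\alpha+(2\nu-K)\bar\ell\ge\Psi(\nu).\qquad\blacksquare
$$

*Remark 1.* If every $|T_i|=M$, the constant vector $\ell_j=\alpha/(M+1)$ satisfies all the bounds (7). Corollary 8 shows that on a large ring the true loss per user tends to $\alpha/M$. The last term of (6) supplies the difference.

## V. A Novel Inner Bound

The scheme forces the sum of the transmitted digit vectors into a subspace $\mathcal C$. Every receiver pays for the dimension of $\mathcal C$. The work of cancelling the sum modulo $\mathcal C$ is divided among the transmitters according to (1).

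Fix $b\in[0,c]$ and a prime $p$. Put

$$
m=\lfloor\log_p|h_{\rm x}|\rfloor,\qquad r=\lfloor2mb/\alpha\rfloor\le m,\qquad\rho=P^{\delta/2}.
$$

For $v\in\mathbb Z^{2m}$, let $\bar v\in\mathbb F_p^{2m}$ be its residue and let

$$
\varphi(v)=\sum_{t=1}^m\big(v_t+\sqrt{-1}\,v_{m+t}\big)p^{-t}.
$$

Call $(u,s)$ a *close pair* if $u,s\in\mathbb Z^{2m}$ have entries in $[-Kp,Kp]$ and

$$
|g\varphi(u)+h_{\rm x}\varphi(s)|\le\rho .
$$

In this section and the Appendix, $O(1)$ terms may depend on $p$ but not on $P$.

**Lemma 4.** *There is a constant $\kappa$, depending only on $K$, with the following property. For every prime $p$ and all large $P$, there are subspaces $\mathcal C\subseteq\mathcal E\subseteq\mathbb F_p^{2m}$ of dimensions $r$ and $2m-r$ such that at most $O(1)\kappa^m$ close pairs have $\bar u\in\mathcal E$ and $\bar s\in\mathcal C$.*

The proof is in the Appendix.

**Theorem 5.** *Every structure has $\underline d\ge Kn-\Psi(\gamma)$.*

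*Proof.* Let $x$ be optimal in (1), and take $\mathcal C,\mathcal E$ from Lemma 4. Put $q=\dim(\mathcal E/\mathcal C)=2m-2r$.

*Cancellation spaces.* Let $\mathcal A_j$ be spanned by $\lceil x_jq\rceil+K$ independent uniform vectors of $\mathcal E$. The transmitters in $T_i$ together hold at least $q+K$ vectors. By a union bound over linear functionals, these fail to span $\mathcal E/\mathcal C$ with probability at most $p^{-K}$. Since $Kp^{-K}<1$, we can fix the spaces so that

$$
\mathcal C+\sum_{j\in T_i}\mathcal A_j=\mathcal E\qquad\text{for all }i.
$$

Let $\mathcal D_j$ be a complement of $\mathcal A_j$ in $\mathcal E$. Then

$$
\dim\mathcal D_j\ge2m-r-x_jq-K-1.\tag{13}
$$

For each $i$ and $v\in\mathcal D_i$, choose vectors $A_{ji}(v)\in\mathcal A_j$, $j\in T_i$, such that $v+\sum_{j\in T_i}A_{ji}(v)\in\mathcal C$.

*Encoding.* User $j$ has an independent random codebook with i.i.d. symbols $(D_j,Q_j)$. Here $D_j$ is uniform on $\mathcal D_j$, and $Q_j$ is independent of it and uniform on the disc of radius $1/|h_{\rm x}|$. In each channel use, transmitter $j$ forms

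$$
U_j=D_j+\sum_{i:\,j\in T_i}A_{ji}(D_i)\in\mathcal E .
$$

This uses only messages that it knows. By construction, $U_j$ determines $D_j$, and $\sum_jU_j\in\mathcal C$.

Let $u_j\in\{0,\dots,p-1\}^{2m}$ represent $U_j$, and send $X_j=(\varphi(u_j)+Q_j)/3$. Then $|X_j|<1$. With $s=\sum_ku_k$, we have $\bar s\in\mathcal C$ and

$$
3Y_j=\big[g\varphi(u_j)+h_{\rm x}\varphi(s)\big]+\Big[h_{\rm d}Q_j+h_{\rm x}\sum_{k\ne j}Q_k+3Z_j\Big].\tag{14}
$$

*Rates.* Partition the complex plane into a grid of squares of diameter $\rho$. The second bracket in (14) has power $O(\rho^2)$. The offset between the squares containing $3Y_j$ and the first bracket is thus a $\mathbb Z^2$-valued variable with bounded second moment, and so it has bounded entropy.

Two values of $(u_j,s)$ whose first brackets lie in the same square differ by a close pair counted in Lemma 4. Therefore

$$
H(u_j,s|Y_j)\le m\log\kappa+O(1).
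$$

We also have $I(Q_j;Y_j|u_j,s)\ge\delta\log P-O(1)$. This is trivial for $\alpha>1$. For $\alpha<1$, it holds because $h(h_{\rm d}Q_j)=\log(\pi P^\delta)$, while the rest of the second bracket is independent of $Q_j$ and has bounded power.

Treating the other codebooks as noise, receiver $j$ achieves

$$
I(D_j,Q_j;Y_j)\ge H(D_j)+I(Q_j;Y_j|u_j,s)-H(u_j,s|Y_j).
$$

By (13), the lower limit of this rate divided by $\log P$ is at least

$$
n-b-x_j(\alpha-2b)-\frac{\alpha\log\kappa}{2\log p}.
$$

Summing over $j$ and letting $p\to\infty$ gives $\underline d\ge Kn-\alpha\gamma+(2\gamma-K)b$. Take $b=0$ if $2\gamma\le K$, and $b=c$ otherwise. $\blacksquare$

## VI. Novel gDoF Results

### A. Arbitrary Message Knowledge

Our main result follows by combining the two preceding sections.

**Theorem 6.** *Consider the channel of Section II-C, with $K\geq 2$, $0<\alpha\ne1$ and any structure. Put*

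$$
\Phi=K\max\{1,\alpha\}-\alpha\gamma+(2\gamma-K)^+\min\{(2\alpha-1)^+,\ \alpha/2,\ 1\}.
$$

*Then*

$$
\Phi\le\underline d\le\overline d\le\Phi+\alpha\big(\sqrt{8K}+1\big).
$$

*Moreover, $d=\Phi$ in each of the following cases:*

1. *$\alpha\le1/2$ and the structure is not full cooperation, in which case $d=K-\alpha\gamma$;*
2. *every $T_i$ contains a user whose own message is unshared.*

*Proof.* The lower bound is Theorem 5. The upper bound and case 1 are Theorem 3(a) and (b).

In case 2, let $\nu$ be the number of unshared messages. Each unshared message $j$ forces $x_j\ge1$ in (1), and the indicator vector of these users is feasible. Thus $\gamma=\nu$, and Theorem 3(c) applies. $\blacksquare$

Table I lists some instances. The first four rows are exact for every $\alpha\ne1$. The first and fourth agree with [5] and [2]. The last row is exact for $\alpha\le1/2$, and otherwise holds to within the error in Theorem 6.

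**Table I. Sum-gDoF for several structures.**

| Structure | Links | $\gamma$ | Sum-gDoF |
|---|---|---|---|
| No cognition | $0$ | $K$ | $K(\delta+c)$ |
| PMS | $K-1$ | $K-1$ | $K(\delta+c)+\alpha-2c$ |
| CoMS | $K-1$ | $1$ | $Kn-\alpha$ |
| CMS | $K(K-1)/2$ | $1$ | $Kn-\alpha$ |
| Ring: $T_i=\{i,\dots,i+M-1\}$ mod $K$, $2\le M<K$ | $K(M-1)$ | $K/M$ | $K(n-\alpha/M)$ |

*Remark 2.* For $\alpha\le1/2$, a structure attains at least the sum-gDoF of CMS if and only if $\gamma=1$. In this regime a global cognitive user is necessary as well as sufficient.

*Example.* The subspace code can be much better than assigning whole users to cancellation. Let $K=2^t-1$, and identify the users with the nonzero vectors of $\mathbb F_2^t$. Match the users $i$ bijectively to the nonzero linear functionals $\lambda_i$ so that $\lambda_i(i)=1$. This is possible because the corresponding bipartite graph is regular. Put $T_i=\{j:\lambda_i(j)=1\}$.

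Any $t-1$ users lie in the kernel of some $\lambda_i$. A set of users that jointly knows every message therefore has at least $\log_2(K+1)$ members. Yet $x_j=2^{1-t}$ is feasible in (1), so the total loss is less than $2\alpha$.

### B. The Minimum Amount of Cognition

**Corollary 7.** *For $0<\alpha\ne1$, the largest sum-gDoF among structures with at most $L$ links is*

$$
\begin{cases}
K\delta+\alpha L+(K-2L)^+c,&0\le L\le K-1,\\
Kn-\alpha,&K-1\le L<K(K-1),\\
Kn,&L=K(K-1).
\end{cases}
$$

*Proof.* If $L\le K-1$, at least $K-L$ messages are unshared. Theorem 3(c) gives $\overline d\le Kn-\Psi(K-L)$, which is the first expression. It is attained by giving $W_1,\dots,W_L$ to transmitter $K$, since then $\gamma=K-L$.

If $L<K(K-1)$, some transmitter misses some message, and (7) gives $\overline d\le Kn-\alpha$. CoMS attains this with $K-1$ links. The last line is full cooperation. $\blacksquare$

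For $K\ge3$, every structure with fewer than $K-1$ links falls short of CMS by at least $\Psi(2)-\Psi(1)\ge\alpha/2$ in gDoF. Its gap to the CMS sum-capacity is therefore unbounded. On this channel, the reduction of [1] from CMS to one global cognitive user cannot be improved by even one link.

A global cognitive user must acquire $K-1$ messages. The next result gives the cost of limiting this load.

**Corollary 8.** *Fix $0<\alpha\ne1$ and an integer $M\ge2$. Among structures in which each transmitter knows at most $M$ messages, including its own, the largest values of $\underline d/K$ and of $\overline d/K$ both tend to*

$$
\max\{1,\alpha\}-\frac{\alpha}{M}\qquad\text{as }K\to\infty .
$$

*Proof.* Summing the constraints in (1) gives $\gamma\ge K/M$. Hence $\Psi(\gamma)\ge\Psi(K/M)=\alpha K/M$. The ring in Table I has $\gamma=K/M$, attained by $x_j=1/M$. Now apply Theorem 6. $\blacksquare$

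## VII. Conclusion

On the symmetric Gaussian channel with $\alpha\ne1$, the fractional domination number determines the gDoF per user of every large cognitive network, up to a vanishing error. It determines the sum-gDoF exactly in the two cases of Theorem 6. The tradeoff with the number of links is exact for every $K$.

Full cooperation exceeds $\Phi$ by $\alpha$, so the general upper bound needs some error term. We do not know whether $\sqrt{8K}+1$ can be replaced by a constant. Constant-gap versions at finite SNR, and unequal cross gains, are not treated here.

## Appendix: Proof of Lemma 4

Write $F\lesssim G$ if $F\le O(1)\kappa^mG$ for some $\kappa$ depending only on $K$. We use two facts about vectors $v\in\mathbb Z^{2m}$ with entries in $[-2Kp,2Kp]$.

**(F1)** At most $(4K+1)^{2m}\lesssim1$ such vectors have a given residue.

**(F2)** The number with $\varphi(v)$ in a given disc of radius $R$ is $\lesssim(1+Rp^m)^2$.

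To see (F2), note that $p^m\varphi(v)$ is a Gaussian integer, with $O((1+Rp^m)^2)$ possible values. Fix its value and read the digits from least to most significant. Each digit is determined modulo $p$ by those already read, so it has at most $4K+1$ possibilities.

In a close pair, $s$ confines $\varphi(u)$ to a disc of radius $\rho/|g|=O(p^{-m})$. By (F2), each $s$ belongs to $\lesssim1$ close pairs.

Choose $\mathcal C\subseteq\mathcal E$ by applying a uniformly random invertible matrix to fixed nested subspaces of the required dimensions. Say that a close pair *survives* if $\bar u\in\mathcal E$ and $\bar s\in\mathcal C$. It suffices to show that the expected number of survivors is $\lesssim1$.

*Case 1: $\bar s=0$.* By (F1) there are $\lesssim1$ choices of $s$, and hence $\lesssim1$ close pairs.

*Case 2: $\bar u$ and $\bar s$ are linearly independent.* There are $\lesssim p^{2m}$ close pairs in total. Each pair in this case survives with probability

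$$
\frac{p^r-1}{p^{2m}-1}\cdot\frac{p^{2m-r}-p}{p^{2m}-p}\le p^{-2m}.
$$

*Case 3: $\bar s\ne0$ and $\bar u=\lambda\bar s$ for some $\lambda\in\mathbb F_p$.* If $b=0$, then $\mathcal C=\{0\}$ and no such pair survives. Assume $b>0$. Then $b\le c$ implies

$$
b\le\min\{2\alpha-1,1\}=\alpha-|1-\alpha|.
$$

The survival probability is at most $p^{r-2m}=O(P^{b-\alpha})=O(P^{-|1-\alpha|})$. There are only $p$ values of $\lambda$. It is therefore enough to show that each gives $\lesssim P^{|1-\alpha|}$ close pairs.

We have

$$
g\varphi(u)+h_{\rm x}\varphi(s)=h_{\rm d}\varphi(u)+h_{\rm x}\varphi(s-u).
$$

Put $(v,w)=(u,s-u)$ if $\alpha<1$, and $(v,w)=(s-u,u)$ if $\alpha>1$. Dividing by the larger gain gives

$$
|\varphi(v)+\xi\varphi(w)|\le P^{-\alpha/2}\le p^{-m},\qquad|\xi|=P^{-|1-\alpha|/2}.\tag{15}
$$

For large $P$ we have $|\xi|\le1/p$. Also $\bar v=\mu\bar s$ and $\bar w=(1-\mu)\bar s$, where $\mu$ is fixed by $\lambda$.

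If $\mu=0$, then $v$ has $\lesssim1$ choices by (F1). Given $v$, (15) and (F2) leave $\lesssim|\xi|^{-2}=P^{|1-\alpha|}$ choices of $w$.

If $\mu\ne0$, then $\bar w$ is a fixed multiple of $\bar v$. Read the complex digits from most to least significant, and suppose those of $v$ and $w$ before position $t$ are known. Each complex digit has modulus at most $3Kp$. The digits of $v$ after position $t$ thus contribute at most $6Kp^{-t}$ to (15). Since $|\xi|\le1/p$, the digits of $w$ from position $t$ onward also contribute at most $6Kp^{-t}$.

It follows that digit $t$ of $v$ lies in a known disc of radius $12K+1$. It determines digit $t$ of $w$ modulo $p$. The number of choices at each position is therefore bounded in terms of $K$ alone, and there are $\lesssim1$ pairs. $\blacksquare$
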